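\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PD}{\mathbb S_{++}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\innp}[1]{\langle #1\rangle}
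\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\sffamily On center mappings induced by nonexpansive operators\\
and the uniqueness of Douglas--Rachford splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Douglas--Rachford method and its circumcentered variant both move from $x$
to a center of the triangle with vertices $x$, $R_Ax$, $R_BR_Ax$. We ask which
centers give a convergent method for all maximally monotone $A$ and $B$ whose
sum has a zero. We admit every rule that commutes with similarities and whose
steps are locally bounded away from zero; it may be nonlinear, discontinuous,
or even nonmeasurable. In dimension at least five, we prove that the center of
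every nondegenerate triangle must lie strictly between $x$ and $R_BR_Ax$. Thus
leaving the Douglas--Rachford segment on a single similarity class of
triangles destroys convergence, and no safeguard of this kind extends the
circumcenter to monotone inclusions. We obtain a nonlinear version of Ryu's
uniqueness theorem, and we characterize the Krasnosel'ski\u{\i}--Mann step for
compositions of finitely many nonexpansive operators.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09; Secondary 47J26, 65K10, 90C25.

\noindent{\bfseries Keywords:}
circumcenter mapping, Douglas--Rachford splitting, frugal splitting,
maximally monotone operator, nonexpansive operator, periodic orbit.
}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \text{$m\geq 2$ is an integer and $\HH$ is a real Hilbert space with
$2^m+1\leq\dim\HH\leq\infty$.}\ }
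\]
Given nonexpansive operators $T_1,\ldots,T_m$ on $\HH$, write
\[
\mathcal S(x)=(x,\;T_1x,\;T_2T_1x,\;\ldots,\;T_m\cdots T_1x).
\]
By a \emph{center} we mean a rule $\Phi$ that assigns a point to each simplex
with ordered vertices and that commutes with similarities. It induces the
\emph{center mapping} $\Phi\circ\mathcal S$ and the iteration
\begin{equation}\label{e:iter}
x_{k+1}=\Phi(\mathcal S(x_k)),
\end{equation}
whose purpose is to find a fixed point of $T=T_m\cdots T_1$.

The main case is $m=2$, with $T_1=R_A$ and $T_2=R_B$ the reflected resolvents
of maximally monotone operators. The midpoint of the first and last vertices
gives the Douglas--Rachford method, which converges whenever $A+B$ has a zero
\cite{LM,Sv}. The circumcenter gives the method of Behling, Bello Cruz and
Santos \cite{BBS1}. It also uses the middle vertex $R_Ax$, which is computed
anyway, and on affine subspaces it can be much faster.

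Bauschke, Ouyang and Wang \cite{BOW1} placed both methods in a common
framework. In \cite[Section~6.3]{BOW1} they found that the circumcenter does
not carry over directly to maximally monotone operators, because the three
points may be distinct and collinear. This leaves room for a repair. One might
use the circumcenter on well-shaped triangles only, or truncate it, or replace
it by another center.

\emph{Our aim is to show that no such repair exists: a center that works for
all operators can use the intermediate vertices only to select a relaxation
parameter.}

More precisely, suppose that $\Phi$ does not stall, that is, its steps are
locally bounded away from zero. Suppose also that $\inf_k\norm{x_k-Tx_k}=0$
along every well-defined orbit of \eqref{e:iter} whenever
$\Fix T\neq\varnothing$. Theorem~\ref{t:main} then yields
\begin{equation}\label{e:headline}
\Phi(y_0,\ldots,y_m)\in\left]y_0,y_m\right[
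\quad\text{for \emph{every} simplex }(y_0,\ldots,y_m).
\end{equation}
No regularity is required of $\Phi$, which matters because rules with
safeguards are usually discontinuous. If $\Phi$ is continuous, then the
assumption on stalling can be dropped.

The closest earlier result is due to Ryu \cite{Ryu}. He proved that
Douglas--Rachford splitting is the only unconditionally convergent method for
two operators that stores one vector, evaluates each resolvent once, and is
otherwise built from additions and multiplications by fixed scalars. The
subsequent theory of frugal splittings \cite{MT,MBG,NAG} also uses fixed linear
combinations, so it does not cover circumcenters. Corollary~\ref{c:ryu} gives
uniqueness among nonlinear updates that commute with similarities. Convergence
theorems for circumcentered methods, such as those in \cite{ABIS,BOW2,BBS2},
concern problems with a common fixed point. Remark~\ref{r:common} explains why
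our periodic orbits cannot occur there. Lindstrom's centering method
\cite{Lin} combines several consecutive iterates, and safeguarded schemes such
as \cite{TP} use memory and additional evaluations; neither is of the form
\eqref{e:iter}.

Our main construction produces a periodic orbit first and the operators
afterwards. This use of interpolation is familiar from performance estimation
\cite{RTBG} and from the search for cycles of first-order methods \cite{GDT}.
The new difficulty is that the coefficients of the method are unknown and
depend arbitrarily on the orbit being built. We use a planar component that
rotates slowly and is slightly damped. The damping creates a margin in the
monotonicity inequalities, and this margin allows a further component to
change the shape of the simplex at a chosen phase. If the center reacts to the
change, then its reaction can be timed to make up for the damping, as in the
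escapement of a clock.

Section~\ref{s:aux} contains auxiliary results. Section~\ref{s:centers}
introduces centers and derives first necessary conditions for convergence.
Periodic orbits are constructed in Section~\ref{s:periodic}, and the main
theorem is proved in Section~\ref{s:main}. Section~\ref{s:cons} gives the
consequences for splitting methods.

Our notation follows \cite{BC}; in particular, $J_A=(\Id+A)^{-1}$ and
$R_A=2J_A-\Id$. We write $\one=(1,\ldots,1)\T\in\RR^m$ and
$t^\pm=\max\{\pm t,0\}$. The set of positive definite symmetric $m\times m$
matrices is $\PD$. A tuple $U=(u_1,\ldots,u_m)$ of vectors is identified with
the linear map $\xi\mapsto\sum_j\xi_ju_j$, so its Gram matrix is $U^*U$. We
regard $\CC$ as a real Euclidean plane.

\section{Auxiliary results}\label{s:aux}

\subsection{Monotone operators}

\begin{fact}\label{f:mono}
{\rm\cite[Chapters~20, 23 and 25]{BC}} The following hold:
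\begin{enumerate}
\item Every monotone subset of $\HH\times\HH$ lies in the graph of a
maximally monotone operator.
\item The map $A\mapsto R_A$ is a bijection from the maximally monotone
operators onto the nonexpansive operators on $\HH$.
\item If $A$ and $B$ are maximally monotone and $\dom A$ meets the interior of
$\dom B$, then $A+B$ is maximally monotone.
\end{enumerate}
\end{fact}

In order to allow unequal step sizes, we work in a slightly wider setting than
that of the introduction. From now on,
\[
\boxed{\ \text{$L\in\RR^{m\times m}$ is lower triangular with positive diagonal,
and $g(G)=\big((LG)_{jj}\big)_{j=1}^m$.}\ }
\]
Let $\mathbf A=(A_1,\ldots,A_m)$ consist of maximally monotone operators. For
each $x$ there is exactly one tuple $U(x)=(u_1,\ldots,u_m)$ such that
\begin{equation}\label{e:eval}
u_j\in A_j\Big(x-\sum_{r\leq j}L_{jr}u_r\Big)\qquad(1\leq j\leq m).
\end{equation}
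It is computed with one resolvent of each operator and depends continuously on
$x$. Set
\[
\mathcal S(x)=(x,\;x-u_1,\;\ldots,\;x-u_1-\cdots-u_m).
\]
We call $U(x)\one$ the \emph{residual}, and we call $\mathbf A$
\emph{solvable} if the residual vanishes somewhere.

\begin{example}\label{ex:chain}
Let $L_{jj}=1/2$ and $L_{jr}=1$ for $r<j$, and set $T_j=R_{A_j/2}$. By
Fact~\ref{f:mono}(ii), the $T_j$ are arbitrary nonexpansive operators. Here
$\mathcal S(x)$ is as in the introduction, the residual is $x-Tx$, and
$L+L\T=\one\one\T$.
\end{example}

\begin{example}\label{ex:steps}
Let $m=2$, let $\alpha,\beta>0$, and let
$L=\big(\begin{smallmatrix}\alpha&0\\ \alpha+\beta&\beta\end{smallmatrix}\big)$.
The arguments of $A_1$ and $A_2$ in \eqref{e:eval} are
\[
a=J_{\alpha A_1}x\quad\text{and}\quad
b=J_{\beta A_2}\big(a+\tfrac{\beta}{\alpha}(a-x)\big).
\]
The residual is $(a-b)/\beta$, and $\mathbf A$ is solvable if and only if
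$A_1+A_2$ has a zero.
\end{example}

If the operators act componentwise on an orthogonal sum of spaces, then so
does $U$, and the Gram matrices of the components add up. In particular, an
example in a finite-dimensional subspace extends to $\HH$ by using zero
operators on the orthogonal complement.

\subsection{Interpolation and linear models}

\begin{lemma}\label{l:gram}
Let $U^*U=G$, and let $G$ and $G'$ lie in a fixed compact subset of $\PD$.
Then some tuple within distance $O(\norm{G'-G})$ of $U$ has Gram matrix $G'$.
\end{lemma}
\begin{proof}
Take $UG^{-1/2}(G')^{1/2}$.
\end{proof}

\begin{lemma}\label{l:interp}
In a Euclidean space, let finitely many points $x_k$ and tuples
$U_k=(u_{j,k})_{j}$ satisfy
\begin{equation}\label{e:interp}
\innp{u_{j,k}-u_{j,l},x_k-x_l}>\norm{L}\sum_r\norm{u_{r,k}-u_{r,l}}^2
\qquad(k\neq l,\ 1\leq j\leq m).
\end{equation}
Then there is a solvable $\mathbf A$, consisting of strongly monotone
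operators, with $U(x_k)=U_k$ for all $k$.
\end{lemma}
\begin{proof}
Set $a_{j,k}=x_k-\sum_rL_{jr}u_{r,k}$. By \eqref{e:interp},
$\innp{u_{j,k}-u_{j,l},a_{j,k}-a_{j,l}}>0$ for $k\neq l$. For small $\kappa>0$
and each $j$, the pairs $(a_{j,k},u_{j,k}-\kappa a_{j,k})$ therefore lie in the
graph of a maximally monotone operator $M_j$. Let $B$ be a closed ball whose
interior contains the second entries of all these pairs, and let $N_B$ be its
normal cone operator. Then
\[
A_j=\kappa\Id+(M_j^{-1}+N_B)^{-1}
\]
is maximally monotone by Fact~\ref{f:mono}(iii), and $U(x_k)=U_k$. For
arbitrary $x$ we have $u_j\in\kappa(x-\sum_rL_{jr}u_r)+B$. If $\kappa$ is small
enough, this gives $u_j=\kappa x+O(\kappa^2\norm x+1)$, and hence
$\innp{U(x)\one,x}>0$ on a large sphere. The residual has a zero by Brouwer's
theorem.
\end{proof}

\begin{lemma}[linear model]\label{l:linear}
Let $\Gamma\in\PD$ and $a\in\RR^m_+$. There exist $R>0$ and a solvable
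$\mathbf A$ on $\RR^{2^{m-1}}$ such that $x\mapsto U(x)$ is linear and, with
$\rho=\norm x^2/R^2$,
\begin{gather}
U(x)^*U(x)=\rho\Gamma,\qquad
\Big\langle u_j,x-\sum_rL_{jr}u_r\Big\rangle=\rho a_j,\label{e:lin1}\\
\norm{x-U(x)\xi}^2=\norm x^2+\rho\big(\xi\T\Gamma\xi-2\innp{\xi,a+g(\Gamma)}\big)
\qquad(\xi\in\RR^m).\label{e:lin2}
\end{gather}
For fixed $\Gamma$, we have $R\to\infty$ as $\norm a\to\infty$.
\end{lemma}
\begin{proof}
We use the classical Hurwitz--Radon matrices. On $\RR^{2^{m-1}}$ there are
anticommuting skew orthogonal matrices $F_2,\ldots,F_m$: to pass from $m$ to
$m+1$, replace $F_j$ by $\operatorname{diag}(F_j,-F_j)$ and adjoin
$\big(\begin{smallmatrix}0&-\Id\\ \Id&0\end{smallmatrix}\big)$. For
$q\in\RR^m$ set $F(q)=q_1\Id+\sum_{j\geq2}q_jF_j$. Then
$\innp{F(q)w,F(q')w}=\innp{q,q'}\norm w^2$.

Choose a basis $v_1,\ldots,v_m$ of $\RR^m$ with Gram matrix $\Gamma$, and
define $q$ by $\innp{v_j,q}=a_j+g_j(\Gamma)$. Then $R=\norm q$ is positive
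because $g_1(\Gamma)>0$, and it tends to infinity with $\norm a$. Since
$\innp{v_j,q-\sum_rL_{jr}v_r}=a_j\geq0$, the pairs
$\big(F(q-\sum_rL_{jr}v_r)w,\,F(v_j)w\big)$ form a monotone set. Let $A_j$ be a
maximally monotone extension of it. For $x=F(q)w$ we obtain $u_j=F(v_j)w$, and
all assertions follow.
\end{proof}

\begin{lemma}[scalar model]\label{l:scalar}
Let $\nu\in\RR^m$ satisfy $\innp{\nu,\one}<0$. There is a solvable $\mathbf A$
on $\RR$ such that $U(t)=\nu\T$ for all $t\leq2$.
\end{lemma}
\begin{proof}
Let $A_j\equiv\nu_j$ for $j<m$, and let $A_mt=\nu_m+(t-t_*)^+$ with $t_*$
large. The residual is negative for $t\leq2$ and tends to $+\infty$ as
$t\to+\infty$.
\end{proof}

\section{Center mappings induced by operators}\label{s:centers}

\subsection{Definition}

A \emph{simplex} is an affinely independent tuple
$y=(y_0,\ldots,y_m)\in\HH^{m+1}$. A \emph{similarity} is a map
$x\mapsto\rho Qx+v$, where $\rho>0$, $v\in\HH$, and $Q$ is a surjective linear
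isometry.

\begin{definition}
A \emph{center} is a map $\Phi$ from the set of simplices to $\HH$ such that
$\Phi(\sigma y_0,\ldots,\sigma y_m)=\sigma\Phi(y_0,\ldots,y_m)$ for every
similarity $\sigma$.
\end{definition}

The reflection across the affine hull of $y$ fixes every vertex, so it fixes
$\Phi(y)$. Thus $\Phi(y)$ lies in that hull. Moreover, two simplices are
similar if their edge tuples $U=(y_{j-1}-y_j)_{j=1}^m$ have proportional Gram
matrices. Consequently,
\begin{equation}\label{e:xi}
\Phi(y)=y_0-U\xi(U^*U)
\end{equation}
for a unique function $\xi\colon\PD\to\RR^m$, and $\xi(\rho G)=\xi(G)$ for
$\rho>0$. Conversely, every such function defines a center.

\begin{definition}
Let $\Phi$ be a center.
\begin{enumerate}
\item $\Phi$ is \emph{nonstalling} if $\norm{\xi}$ is bounded away from zero on
each compact subset of $\PD$.
\item A \emph{bad orbit} is a sequence $(x_k)$ such that, for some solvable
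$\mathbf A$, every $\mathcal S(x_k)$ is a simplex, \eqref{e:iter} holds, and
$\inf_k\norm{U(x_k)\one}>0$.
\item $\Phi$ is \emph{reliable} (for the given $L$) if it has no bad orbit.
\end{enumerate}
\end{definition}

\begin{remark}
A bad orbit never meets a degenerate tuple, so it remains an orbit however
$\Phi$ is extended to such tuples. The circumcenter and the midpoint of
$[y_0,y_m]$ both satisfy $\norm{\Phi(y)-y_0}\geq\frac12\norm{y_m-y_0}$. Hence
every center that switches between these two is nonstalling. The nonstalling
condition is a weak form of the implication in \cite[Corollary~3.18]{BOW1}, on
which the demiclosedness principle of that paper rests.
\end{remark}

\subsection{Basic properties}

\begin{lemma}\label{l:nec}
Let $\Phi$ be reliable, let $G\in\PD$, and set $\xi=\xi(G)$. Then the following
hold:
\begin{enumerate}
\item $\xi\in\RR^m_+$ and $\xi\T G\xi<2\innp{\xi,g(G)}$.
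\item If $G=\Gamma+\nu\nu\T$, where $\Gamma\in\PD$ and
$\innp{\nu,\one}<0\leq\innp{\nu,\xi}$, then
$\xi\T\Gamma\xi<2\innp{\xi,g(\Gamma)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Take the linear model for $G$ and any $a\in\RR^m_+$. The coefficient
vector at every nonzero point is $\xi$. If
$\xi\T G\xi\geq2\innp{\xi,a+g(G)}$, then norms do not decrease along an orbit by
\eqref{e:lin2}, and every nonzero starting point gives a bad orbit. Hence
$\xi\T G\xi<2\innp{\xi,a+g(G)}$ for all $a\in\RR_+^m$, which gives both claims.

(ii): Suppose not. By (i), there is $a\in\RR^m_+$ with
$\xi\T\Gamma\xi=2\innp{\xi,a+g(\Gamma)}$. Form the orthogonal sum of the linear
model for $(\Gamma,a)$ and the scalar model for $\nu$, and start at $(x_0,0)$
with $\norm{x_0}=R$. By induction, the first component keeps the norm $R$, the
second stays nonpositive, and the Gram matrix stays equal to $G$. This is a bad
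orbit.
\end{proof}

For a reliable center we may therefore write
\[
\boxed{\ \xi(G)=\lambda(G)\,d(G),\quad\text{where $\lambda(G)=\innp{\one,\xi(G)}>0$
and $d(G)$ is a probability vector.}\ }
\]
By Lemma~\ref{l:nec}(i), $\lambda$ is bounded on compact subsets of $\PD$, and
every continuous reliable center is nonstalling. Our task is to prove that
$d\equiv\one/m$. The next result will provide an open set on which $d$ differs
from a given wrong value.

\begin{proposition}\label{p:ray}
Let $\Phi$ be reliable and nonstalling, let $\bar G\in\PD$, and let
$\innp{\nu,\one}<0$. Then there is $s>0$ such that $\innp{\nu,d(\cdot)}$ is
bounded above by a negative constant on a neighborhood of $\bar G+s\nu\nu\T$.
\end{proposition}
\begin{proof}
Suppose not. For every $s>0$ there is then a sequence
$G^s_n\to\bar G+s\nu\nu\T$ such that $\innp{\nu,d(G_n^s)}^-\to0$ and
$\xi(G_n^s)$ converges to some $\xi^s$. We have $\xi^s\in\RR^m_+$ and
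$\innp{\nu,\xi^s}\geq0$, and $\xi^s\neq0$ because $\Phi$ is nonstalling. Set
$\nu_n=\sqrt s\,(\nu+\innp{\nu,d(G^s_n)}^-\one)$. For large $n$,
Lemma~\ref{l:nec}(ii) applies to $G^s_n$ and $\nu_n$. Since
$G^s_n-\nu_n\nu_n\T\to\bar G$, it yields
\begin{equation}\label{e:xis}
(\xi^s)\T\bar G\xi^s\leq2\innp{\xi^s,g(\bar G)}.
\end{equation}
In particular, $\xi^s$ is bounded uniformly in $s$.

Let $U^0$ and $R$ belong to the linear model for $\bar G$ and $a=\alpha\one$.
By \eqref{e:lin1}, \eqref{e:lin2} and \eqref{e:xis}, we can take $\alpha>0$ so
large that
\[
0<\norm{x-U^0(x)\xi^s}<\norm x\qquad(x\neq0,\ s>0).
\]
By \eqref{e:lin1}, there is $\kappa>0$ such that, for every $x$ and every tuple
$W=(w_j)_j$,
\begin{equation}\label{e:robust}
\norm{W-U^0(x)}\leq2\kappa\norm x\quad\Longrightarrow\quad
\Big\langle w_j,x-\sum_rL_{jr}w_r\Big\rangle\geq0\ \text{ for all }j.
\end{equation}

Start from any $x_0\neq0$. Given $x_k\neq0$, set $s=R^2/\norm{x_k}^2$, so that
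$U^0(x_k)$ has Gram matrix $\bar G/s$. By Lemma~\ref{l:gram}, there are tuples
with Gram matrices $G^s_n/s-\nu\nu\T$ that tend to $U^0(x_k)$ as $n\to\infty$.
Let $U_k$ be the $n$th of them, and set $\xi_k=\xi(G_n^s)$ and
$x_{k+1}=x_k-U_k\xi_k$. Here we choose $n$ so large that
\begin{gather*}
0<\norm{x_{k+1}}<\norm{x_k},\qquad \innp{\nu,\xi_k}\geq-2^{-k},\\
\norm{U_k-U^0(x_k)}\leq\kappa\min\big\{\norm{x_{k-1}}-\norm{x_k},\,
\norm{x_k}-\norm{x_{k+1}}\big\},
\end{gather*}
the first entry of the minimum being omitted for $k=0$. It follows that
\[
\norm{U_k-U_l-U^0(x_k-x_l)}\leq2\kappa\norm{x_k-x_l}
\quad\text{and}\quad\norm{U_k-U^0(x_k)}\leq\kappa\norm{x_k}.
\]
By \eqref{e:robust} and Fact~\ref{f:mono}(i), there are maximally monotone
operators with $U(0)=0$ and $U(x_k)=U_k$ for all $k$.

Form their orthogonal sum with the scalar model for $\nu$, and set
$t_k=-\sum_{l<k}\innp{\nu,\xi_l}\leq2$. The Gram matrix at $(x_k,t_k)$ is
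$U_k^*U_k+\nu\nu\T$, whose coefficient vector is $\xi_k$. Thus $(x_k,t_k)$ is
an orbit. The last coordinate of its residual is always $\innp{\nu,\one}\neq0$,
so it is a bad orbit.
\end{proof}

\section{Periodic orbits}\label{s:periodic}

In this section, $\Phi$ is a nonstalling center that satisfies the conclusion
of Lemma~\ref{l:nec}(i).

\subsection{Runs}

Call $\bar\Gamma\in\PD$ \emph{normalized} if $\one\T\bar\Gamma^{-1}\one=1$;
this can always be achieved by scaling. Then $\bar\Gamma-\one\one\T$ is positive
semidefinite and singular, so
\begin{equation}\label{e:normal}
\bar\Gamma=\one\one\T+h_1h_1\T+\cdots+h_{m-1}h_{m-1}\T
\quad\text{for some }h_1,\ldots,h_{m-1}\in\RR^m.
\end{equation}
Fix a normalized $\bar\Gamma$, a vector $\nu\in\RR^m$, an integer
$p\in\{1,\ldots,m-1\}$, and a number $M>0$. Constants denoted by $C$ or implied
by $O(\cdot)$ depend only on these data, on $L$, and on $\Phi$. Let
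$\gamma\in\left]0,1\right[$, and let $\delta,\ve>0$ be small.

We first generate Gram matrices only. Vectors will be attached to them in
Proposition~\ref{p:close}.

\begin{definition}\label{d:run}
A \emph{run} starts from $\tau_0=0$ and $I_0=0$. Step $k$ takes place at
\emph{time} $\tau_k$. Set
\begin{align}
c_k&=\exp\big((\ii-\gamma\delta)\tau_k+\delta I_k+\zeta(\tau_k-6)^+\big),
\label{e:c}\\
\Gamma_k&=\bar\Gamma+(|c_k|^2-1)\one\one\T
+\delta(\re c_k)(\one\nu\T+\nu\one\T)+\delta^2\nu\nu\T,\label{e:Gamma}
\end{align}
where $\zeta$, which is not needed before time $6$, is defined below. We are
free to choose a \emph{control} $V_k\in\RR^{p\times m}$ and a symmetric matrix
$G_k$ with
\[
\norm{V_k}\leq M\quad\text{and}\quad\norm{G_k-\Gamma_k-V_k\T V_k}\leq\ve^3.
\]
We also label the step \emph{active} or \emph{passive}; it must be passive if
$\tau_k\notin[1,5]$. Then we set $\xi_k=\xi(G_k)$, $\lambda_k=\lambda(G_k)$,
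$f_k=\innp{\nu,d(G_k)}$, and
\[
\tau_{k+1}=\tau_k+\ve\lambda_k,\qquad
I_{k+1}=\begin{cases}
I_k+\ii\ve\lambda_kf_ke^{-\ii\tau_k},&\text{if the step is active;}\\
I_k,&\text{if it is passive.}\end{cases}
\]
After time $5$, $I_k$ has a constant value $I$, and we define
\[
P=2\pi-\delta\im I,\qquad \zeta=\frac{\delta(\gamma P-\re I)}{P-6}.
\]
The run consists of the steps $0,\ldots,N-1$, where $N$ is the first index with
$\tau_N\geq P-\ve$. Finally we reset $\tau_N=P$, so that \eqref{e:c} gives
$c_N=1=c_0$.
\end{definition}

Since $|f_k|\leq\norm\nu$, we have $I_k=O(1)$, $P=2\pi+O(\delta)$ and
$\zeta=O(\delta)$. By induction, all $G_k$ lie in a fixed compact subset of
$\PD$, and
\begin{equation}\label{e:basic}
\tfrac1C\leq\lambda_k\leq C,\quad c_k=e^{\ii\tau_k}+O(\delta),\quad
\Gamma_k=\bar\Gamma+O(\delta),\quad\Gamma_{k+1}-\Gamma_k=O(\delta\ve).
\end{equation}
An active step increases $\re I_k$ by $\ve\lambda_kf_k\sin\tau_k$.

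We read the steps cyclically, modulo $N$. An \emph{arc} is a nonempty string of
consecutive steps whose \emph{duration} $\ell=\sum(\tau_{n+1}-\tau_n)$ is at
most $P/2$. Any two distinct indices are the ends of an arc. The number of
steps in an arc is comparable to $\ell/\ve$; in particular, $\ell\geq\ve/C$. We
write $\Delta$ for the increment of a quantity along the arc. Let $Z=(Z_k)$ be
an $N$-periodic sequence of tuples $Z_k=(z_{j,k})_j$ in a Euclidean space. Set
$E(Z)=\ve\sum_{k=0}^{N-1}Z_k\xi_k$ and, for a given arc,
\[
X(Z)=-\ve\sum_{n\in\text{arc}}Z_n\xi_n,\qquad
D_j(Z)=\innp{\Delta z_j,X(Z)}-2\ve\norm L\sum_r\norm{\Delta z_r}^2.
\]
Thus $E$ measures the failure of the steps to close up, and $D_j$ measures the
margin in \eqref{e:interp}. Note that $D_j$ is additive under orthogonal sums.
The controls form such a sequence in $\RR^p$, with the convention $V_N=V_0$.

\subsection{Closing a run}

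\begin{proposition}\label{p:close}
There is a constant $K\geq1$, independent of $\gamma$, $\delta$ and $\ve$, with
the following property. Set $\eta=\gamma\delta/K$, and suppose that
$\delta^2+\ve^{1/4}\leq\eta$. If a run satisfies
\begin{enumerate}[label={\rm(R\arabic*)}]
\item $\delta|f_k|\leq\eta$ at every passive step,
\item $\delta|\re I-2\pi\gamma|\leq\eta$,
\item $\norm{E(V)}\leq\eta$, and $D_j(V)\geq-\eta\ell^2$ for every $j$ and every arc,
\end{enumerate}
then $\Phi$ has a periodic bad orbit in a subspace of dimension $2m+p$.
\end{proposition}
\begin{proof}
The constants below do not depend on $K$. Taking $K$ large makes $\delta$,
$\eta$ and $\ve$ small.

\emph{Step 1: the damped component.}
Consider the tuples $Y_k=(c_k+\delta\nu_j)_j$ in $\CC$, for which
$Y_k\xi_k=\lambda_k(c_k+\delta f_k)$. Set $\omega=\ii-\gamma\delta$. By (R2),
$\zeta=O(\eta)$. Expanding \eqref{e:c}, and using \eqref{e:basic} at active
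steps and (R1) at passive steps, we find
\begin{equation}\label{e:dc}
c_{k+1}-c_k=(\tau_{k+1}-\tau_k)\big(\omega(c_k+\delta f_k)+O(\eta)\big).
\end{equation}
Summing over all steps gives $E(Y)=O(\eta)$. On any arc,
$|\Delta c|=2\sin(\ell/2)+O(\delta\ell)$, so $\ell/2\leq|\Delta c|\leq2\ell$. We
claim that
\begin{equation}\label{e:XY}
X(Y)=-\kappa\,\Delta c/\omega+O(\eta\ell)\quad\text{for some }\kappa\in[1/C,C].
\end{equation}
If the arc avoids the last step, this follows from \eqref{e:dc} with
$\kappa=1$. Otherwise the resetting of $\tau_N$ causes an additional error
$O(\ve)$, which is $O(\eta\ell)$ when $\ell\geq\sqrt\ve$. If the arc contains
the last step and $\ell<\sqrt\ve$, then $c_n+\delta f_n=1+O(\eta)$ on it, and
\eqref{e:XY} holds with $\kappa=\ve\sum_{n\in\text{arc}}\lambda_n/\ell$. This
proves the claim. Since $\re(-1/\omega)=\gamma\delta/|\omega|^2$, we conclude
that
\[
D_j(Y)\geq(\gamma\delta/C-C\eta)\ell^2.
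\]

\emph{Step 2: the components with constant Gram matrix.}
Let $h$ be one of the vectors in \eqref{e:normal}, and set
$\sigma_k=\ve\sum_{n<k}\innp{h,\xi_n}$. Let $\Omega=2\pi/\sigma_N$ if
$|\sigma_N|\geq\ve^{1/4}$, and let $\Omega=0$ otherwise. The tuples
$H_k=e^{\ii\Omega\sigma_k}h\T$ in $\CC$ have Gram matrix $hh\T$, and $H_N=H_0$.
If $\Omega=0$, then $D_j(H)=0$ and $|E(H)|\leq\ve^{1/4}$. If $\Omega\neq0$, then
\[
-\ve H_k\xi_k=\tfrac{\ii}{\Omega}\big(e^{\ii\Omega\sigma_{k+1}}-e^{\ii\Omega\sigma_k}\big)
+O(|\Omega|\ve^2).
\]
Hence $E(H)=O(|\Omega|\ve)$ and
$X(H)=(\ii/\Omega)\Delta e^{\ii\Omega\sigma}+O(|\Omega|\ve\ell)$. The main term
of $X(H)$ is orthogonal to $\Delta e^{\ii\Omega\sigma}=O(|\Omega|\ell)$, so
$D_j(H)=O(\Omega^2\ve\ell^2)$. In both cases $E(H)=O(\eta)$ and
$D_j(H)=O(\eta\ell^2)$.

\emph{Step 3: the sum.}
The orthogonal sum of $Y_k$, the $m-1$ tuples from Step~2, and $V_k$ is a tuple
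in $\XX=\CC^m\times\RR^p$. By \eqref{e:normal} and \eqref{e:Gamma}, its Gram
matrix is $\Gamma_k+V_k\T V_k$. By Lemma~\ref{l:gram}, a change of size
$O(\ve^3)$ turns it into a tuple $Z_k$ with Gram matrix $G_k$. This changes
$D_j$ by $O(\ve^3\ell)=O(\eta\ell^2)$. With (R3) we obtain
\begin{equation}\label{e:Z}
Z_k=O(1),\qquad E(Z)=O(\eta),\qquad D_j(Z)\geq(\gamma\delta/C-C\eta)\ell^2.
\end{equation}

\emph{Step 4: closing up.}
We remove the error $E(Z)$ by rotations, which leave the Gram matrices, and
hence the vectors $\xi_k$, unchanged. Regard $c_k$ as a vector in the first
factor of $\XX$. For $w\in\XX$ with $\norm w\leq1$, define skew operators and
new tuples by
\[
S_kv=\innp{c_k,v}w-\innp{w,v}c_k,\qquad U_k=\exp(S_k)Z_k.
\]
Then $E(U)=E(Z)+\Lambda w+O(\norm w^2)$, where
$\Lambda w=\ve\sum_kS_kZ_k\xi_k$ is linear in $w$. Write $w=(w',w'')$ with $w'$
in the first factor. The first component of $Z_k\xi_k$ is
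$\lambda_ke^{\ii\tau_k}+O(\delta)$. Comparing sums with integrals over
$[0,2\pi]$ gives
\[
\Lambda w=(\pi w'+\Lambda'w'',\;2\pi w'')+O(\delta\norm w),
\]
where $\Lambda'$ is linear and $\norm{\Lambda'}=O(1)$. Thus $\Lambda$ is
invertible and $\norm{\Lambda^{-1}}=O(1)$. The continuous map
$w\mapsto w-\Lambda^{-1}E(U)$ sends a ball of radius $O(\eta)$ into itself.
Brouwer's theorem provides $w=O(\eta)$ with $E(U)=0$.

For this $w$, the points $x_k=-\sum_{n<k}U_n\xi_n$ form an $N$-periodic
sequence. On an arc that starts at $k$, we have $\exp(S_n)=Q+O(\eta\ell)$, where
$Q=\exp(S_k)$ is orthogonal. Therefore
\[
\Delta u_j=Q\Delta z_j+O(\eta\ell),\qquad\ve\Delta x=QX(Z)+O(\eta\ell^2).
\]
Since $\Delta z_j=O(1)$ and $X(Z)=O(\ell)$, it follows that
\[
\ve\Big(\innp{\Delta u_j,\Delta x}-\norm L\sum_r\norm{\Delta u_r}^2\Big)
\geq D_j(Z)-C\eta\ell^2.
\]
By \eqref{e:Z}, the right side is positive if $K$ is large.
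Lemma~\ref{l:interp} gives a solvable $\mathbf A$ on $\XX$ with $U(x_k)=U_k$. As
$U_k^*U_k=G_k\in\PD$, the sequence $(x_k)$ is a periodic bad orbit. Finally,
$\dim\XX\leq3m-1\leq2^m+1$, so $\XX$ embeds in $\HH$.
\end{proof}

\subsection{Tools for choosing the controls}

The following estimate will be used to verify (R3). Set
$\theta_0=1/(8m\norm L)$.

\begin{lemma}\label{l:row}
Let $Z$ be a sequence of tuples in $\RR$. Suppose that, on some arc,
$X(Z)=\ve(a+a')$ and $|\Delta z_j-\theta a|\leq B$ for all $j$, where $aa'\geq0$
and $0<\theta\leq\theta_0$. Then $D_j(Z)\geq-\ve(B^2/\theta+B|a'|)$.
\end{lemma}
\begin{proof}
We have
\[
\frac{D_j(Z)}{\ve}\geq\theta a^2-B|a|-B|a'|-\frac{\theta^2a^2+B^2}{2\theta_0}
\geq\frac{\theta a^2}{2}-B|a|-B|a'|-\frac{B^2}{2\theta},
\]
and $\theta a^2/2-B|a|\geq-B^2/(2\theta)$.
\end{proof}

To obtain (R2), we use a \emph{switch} $\mu_k=\mu(\tau_k)$, which is built
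along with the run. The function $\mu$ vanishes until a prescribed starting
time. It then rises linearly to $1$ during a time $\ve^{1/8}$. It stays at $1$
until the first step at which $\re I_k\geq2\pi\gamma$ or $\tau_k\geq\pi+1$, and
we say that the switch \emph{succeeds} if the former inequality holds at that
step. It then falls linearly to $0$ during a time $\ve^{1/8}$ and stays there.
On every arc, $|\Delta\mu|\leq\ve^{-1/8}\ell$. While $\mu$ rises or falls, $I_k$
changes by $O(\ve^{1/8})$.

\section{Reliable center mappings}\label{s:main}

In both proofs below, $\delta$ is chosen small after all other data except
$\ve$ have been fixed, and $\ve$ is chosen last. Constants may depend on those
data, but not on $\delta$ or $\ve$.

\subsection{A dense set of simplices}

\begin{proposition}\label{p:dense}
Let $\Phi$ be reliable and nonstalling. Then $\{G\in\PD\mid d(G)=\one/m\}$ is
dense in $\PD$.
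\end{proposition}
\begin{proof}
By Baire's theorem, it suffices to show that $d^{-1}(\Pi_0)$ is nowhere dense
for every compact set $\Pi_0$ of probability vectors with $\one/m\notin\Pi_0$.
Suppose that $d^{-1}(\Pi_0)$ is dense in an open ball $O_0$. A finite union of
nowhere dense sets is nowhere dense. Repeated subdivision of $\Pi_0$ thus gives
nested compact sets $\Pi_n$, with diameters tending to $0$, and open balls
$O_n$ with $\overline{O_{n+1}}\subseteq O_n$, such that $d^{-1}(\Pi_n)$ is dense
in $O_n$. Let $\bar d\in\bigcap_n\Pi_n$ and $\bar G\in\bigcap_nO_n$. Since
$\bar d$ is not a multiple of $\one$, there is $\nu\perp\bar d$ with
$\innp{\nu,\one}<0$. Then
\begin{equation}\label{e:densenear}
\text{for each $r>0$, the set $\{G\mid|\innp{\nu,d(G)}|\leq r\}$ is dense in a
neighborhood of $\bar G$.}
\end{equation}
We scale $\bar G$ so that it is normalized, and then we scale $\nu$ so that
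Proposition~\ref{p:ray} holds with $s=1$. There is consequently $\beta>0$ such
that
\begin{equation}\label{e:band}
\big\langle\nu,d\big(\Gamma+(y\one+\nu)(y\one+\nu)\T\big)\big\rangle\leq-3\beta
\quad\text{if $\norm{\Gamma-\bar G}\leq\beta$ and $|y|\leq2\beta$.}
\end{equation}
Choose $\alpha,\gamma\in\left]0,1\right[$ with
\begin{equation}\label{e:alpha}
2\pi\gamma<\beta(1-\cos\alpha)\leq\beta(1-\cos1)-\norm\nu(1-\cos\alpha).
\end{equation}

\emph{The run.}
Take $\bar\Gamma=\bar G$, $p=1$ and $M=(\sqrt m+1)\norm\nu$, and let $K$ be as
in Proposition~\ref{p:close}. Start the switch at time $\pi-\alpha$. With
$y_0=0$, set
\begin{equation}\label{e:y}
V_k=y_k\one\T+\mu_k\nu\T,\qquad
y_{k+1}=y_k-\sqrt\ve\,V_k\xi_k=y_k-\sqrt\ve\,\lambda_k(y_k+\mu_kf_k).
\end{equation}
Then $|y_k|\leq\norm\nu$, so $\norm{V_k}\leq M$. The steps are active from time
$\pi-\alpha$ until a time $\ve^{1/8}$ after $\mu$ has returned to $0$. At active
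steps we take $G_k=\Gamma_k+V_k\T V_k$. While $\mu_k=0$, the number $y_k$ is
multiplied by $1-\sqrt\ve\lambda_k$ at each step. Hence $|y_k|\leq\ve^3$ at all
passive steps, and also for $k=N$. By \eqref{e:basic} and \eqref{e:densenear},
at passive steps we can choose $G_k$ with $|f_k|\leq\gamma/K$. This is (R1).

\emph{Verification of} (R2).
Consider the period in which $\mu_k=1$. If $|y_k|\leq2\beta$, then
\eqref{e:band} gives $y_{k+1}-y_k\geq\beta\sqrt\ve\lambda_k$. All increments of
$y_k$ are $O(\sqrt\ve)$. Therefore, once $y_k>-\beta$, it reaches
$[\beta,\infty[$ within a time $O(\sqrt\ve)$ and stays there for the rest of the
period. Moreover, by \eqref{e:y},
$\ve\lambda_kf_k=-\ve\lambda_ky_k-\sqrt\ve(y_{k+1}-y_k)$. Summation by parts
yields
\[
\re I_k=-\sum_n\ve\lambda_ny_n\sin\tau_n+O(\ve^{1/8}),
\]
where $n$ ranges over the steps of the period that precede $k$.

Suppose that the switch does not succeed, so that the period lasts until time
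$\pi+1$. If $y_k\leq-\beta$ from the start of the period up to time $\pi$, then
at that time
\[
\re I_k\geq\beta(1-\cos\alpha)-O(\ve^{1/8}).
\]
Otherwise $y_k\geq\beta$ from time $\pi+O(\sqrt\ve)$ on, and at time $\pi+1$
\[
\re I_k\geq\beta(1-\cos1)-\norm\nu(1-\cos\alpha)-O(\ve^{1/8}).
\]
By \eqref{e:alpha}, both bounds exceed $2\pi\gamma$, a contradiction. So the
switch succeeds, and $\re I=2\pi\gamma+O(\ve^{1/8})$. This gives (R2).

\emph{Verification of} (R3).
By \eqref{e:y}, $E(V)=-\sqrt\ve\,y_N$. On an arc, set $a=X(V)/\ve$. Then
$\Delta y=\sqrt\ve\,a+O(\ve^3)$, where the error comes from replacing $y_N$ by
$y_0$. Lemma~\ref{l:row} applies with $\theta=\sqrt\ve$, $a'=0$ and
$B=O(\ve^{-1/8}\ell)$, and gives $D_j(V)\geq-C\ve^{1/4}\ell^2$.

Thus, for small $\delta$ and then small $\ve$, Proposition~\ref{p:close}
provides a bad orbit. This contradicts reliability.
\end{proof}

\subsection{All simplices}

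Proposition~\ref{p:dense} settles the case of a continuous center. To treat an
isolated exceptional shape, we construct a run that returns to exactly that
shape many times. This gives our main result.

\begin{theorem}\label{t:main}
Let $\Phi$ be a reliable center that is nonstalling or continuous. Then, for
every simplex $y$, whose edge tuple has Gram matrix $G$,
\[
\Phi(y)=y_0+t(y_m-y_0)\quad\text{with}\quad0<t<\frac{2\tr(LG)}{\one\T G\one}.
\]
In the setting of Example~{\rm\ref{ex:chain}}, this is \eqref{e:headline}.
\end{theorem}
\begin{proof}
As noted after Lemma~\ref{l:nec}, $\Phi$ is nonstalling in either case. It
suffices to show that $d\equiv\one/m$, because the bounds on $t$ then follow
from Lemma~\ref{l:nec}(i). Suppose that $\bar\xi=\xi(\bar G)$ is not a multiple
of $\one$.

\emph{Step 1: controls that produce the shape $\bar G$.}
Set $p=m-1$, and let $e_1$ be the first standard unit vector of $\RR^p$. Choose
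$\bar V\in\RR^{p\times m}$ such that
\[
\ker\bar V=\RR\one,\qquad\bar V\bar\xi=-be_1\ \text{ with }b>0,\qquad
\bar\Gamma:=\bar G-\bar V\T\bar V\in\PD.
\]
After scaling $\bar G$ and $\bar V$, we may assume that $\bar\Gamma$ is
normalized. Set $\nu=\bar V\T e_1$, so that $\innp{\nu,\one}=0$ and
$\innp{\nu,\bar\xi}=-b$.

The matrices $\bar V\T W+W\T\bar V$, where $W\in\RR^{p\times m}$, are exactly the
symmetric matrices $S$ with $\one\T S\one=0$. Since $\one\T\bar G\one>0$, the map
$(W,\rho)\mapsto\rho\bar G-W\T W$ into the symmetric matrices has a surjective
derivative at $(\bar V,1)$. Hence there are smooth functions $W(\Gamma)$ and
$\rho(\Gamma)$, defined near $\bar\Gamma$, with
\begin{equation}\label{e:exact}
\Gamma+W(\Gamma)\T W(\Gamma)=\rho(\Gamma)\bar G,\qquad
W(\bar\Gamma)=\bar V,\qquad\rho(\bar\Gamma)=1.
\end{equation}
We take $\gamma=\sqrt\delta$. In a run, write $W_k=W(\Gamma_k)$ and
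$q_k=\innp{e_1,W_k\one}/m$. By \eqref{e:basic}, $W_k=\bar V+O(\delta)$ and
$q_k=O(\delta)$, and both $\Delta W$ and $\Delta q$ are $O(\delta\ell)$ on every
arc. We claim that
\begin{equation}\label{e:q}
|c_k|=1+O(\gamma\delta)\quad\Longrightarrow\quad
q_k=-\delta\cos\tau_k+O(\gamma\delta).
\end{equation}
Indeed, in this case
$\Gamma_k=\bar\Gamma+\delta\cos\tau_k(\one\nu\T+\nu\one\T)+O(\gamma\delta)$, and
$\bar\Gamma\one=\bar G\one$. Evaluating the quadratic forms in \eqref{e:exact}
at $\one$ gives $\rho(\Gamma_k)=1+O(\gamma\delta)$. Applying \eqref{e:exact} to
$\one$ then gives $\bar V\T(W_k\one+m\delta\cos\tau_k\,e_1)=O(\gamma\delta)$. As
$\bar V\T$ is injective, \eqref{e:q} follows.

\emph{Step 2: the run.}
Take $M=\norm{\bar V}+1+2b\theta_0\sqrt m$ and start the switch at time $\pi$.
Set $\theta_k=\sqrt\ve+\bar\theta\mu_k$ for $k\geq1$, where the constant
$\bar\theta>0$ is so small that $\theta_k\leq\theta_0$ and
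$\theta_k\lambda_k\leq1$. Let $\chi$ be a smooth function with integral $1$ and
support in $\left]5.5,6\right[$. With $t_0=0$, define
\[
V_k=W_k+(\theta_kt_k^++q_k^-)\,e_1\one\T+\chi(\tau_k)\,v\one\T,\qquad
t_{k+1}=t_k-\innp{e_1,V_k\xi_k}.
\]
Here $v\in\RR^p$ is orthogonal to $e_1$ and of size $O(\delta)$. It will be
chosen in Step~4, using only the steps up to time $5$.

Step $k$ is active if $\tau_k\in[1,5]$ and $t_k\leq0<q_k$. Then $V_k=W_k$, and
by \eqref{e:exact} we may take $G_k=\rho(\Gamma_k)\bar G$, so that
$\xi_k=\bar\xi$. All other steps are passive. For them we use
Proposition~\ref{p:dense} to choose $G_k$ with $d(G_k)=\one/m$. Then $f_k=0$,
which gives (R1). We have
\begin{equation}\label{e:t}
\begin{aligned}
&t_{k+1}=t_k+b+O(\delta),\quad\re I_{k+1}=\re I_k-\ve b\sin\tau_k
&&\text{at active steps,}\\
&t_{k+1}=t_k-\lambda_k(\theta_kt_k^++q_k^+)&&\text{at passive steps.}
\end{aligned}
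\end{equation}
In particular $t_k\leq2b$, so $\norm{V_k}\leq M$.

\emph{Step 3: verification of} (R2).
Before time $1$ we have $I_k=0$, so $q_k<0$ by \eqref{e:q}, and $t_k$ remains
$0$. During $[1,5]$, a passive step with $t_k\leq0$ leaves $t_k$ unchanged.
Hence $t_k\geq-C\delta$ through time $5$.

On each of the two subintervals of $[1,5]$ where $\mu=0$, a passive step changes
$t_k$ by $O(\delta)$. As $t_k$ is bounded, these intervals contain
$O(\delta/\ve)$ active steps, which change $I_k$ by $O(\delta)$ in total. While
$\mu=1$, the number $\re I_k$ is nondecreasing and at most $2\pi\gamma+O(\ve)$.
Thus $\re I_k=O(\gamma)$ for all $k$, and $\zeta=O(\gamma\delta)$. It follows
that \eqref{e:q} applies at every step. In particular, $q_k<0$ after time $5$,
and \eqref{e:t} gives
\begin{equation}\label{e:tbounds}
-C\delta\leq t_k\leq2b\quad(0\leq k\leq N),\qquad
t_k^+\leq\ve^3\quad(\tau_k\geq5.5).
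\end{equation}

While $\mu=1$, we have $\theta_k\geq\bar\theta$, and $q_k\geq\delta/2$ by
\eqref{e:q}. By \eqref{e:t}, a positive value of $t_k$ then becomes nonpositive
within $C\log(1/\delta)$ steps, and an active step follows. If the switch stayed
at $1$ until time $\pi+1$, then $\re I_k$ would increase by at least
$1/(C\log(1/\delta))$. For small $\delta$ this exceeds $2\pi\gamma+O(\delta)$.
So the switch succeeds, and $\re I=2\pi\gamma+O(\delta)$. Hence (R2) holds with
$C\delta^2$ in place of $\eta$.

\emph{Step 4: verification of} (R3).
We treat the rows of $V$ separately, beginning with the first row $V'$. We have
$E(V')=-\ve t_N=O(\ve)$. Consider an arc that avoids the last step. Then
$X(V')=\ve(a+a')$, where $a=\Delta(t^+)$ and $a'=-\Delta(t^-)$. Note that
$aa'\geq0$, and that $a'=O(\delta)$ by \eqref{e:tbounds}. There are two cases.
\begin{itemize}
\item If $t$ is positive at both ends, then $a'=0$. Lemma~\ref{l:row} applies
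with $B=O(\ve^{-1/8}\ell)$ and the value of $\theta_k$ at either end. It gives
$D_j(V')\geq-C\ve^{1/4}\ell^2$.
\item Otherwise $\Delta(\theta t^+)=\theta a$ for some
$\theta\in[\sqrt\ve,\theta_0]$. Lemma~\ref{l:row} applies with
$B=O(\delta\ell)$. It gives
$D_j(V')\geq-C(\sqrt\ve\delta^2\ell^2+\ve\delta^2\ell)\geq-C\delta^2\ell^2$.
\end{itemize}
Now let the arc contain the last step. If $\ell\leq1/2$, then all its steps are
passive, with $q_k<0$ and $t_k^+\leq\ve^3$. Both $\Delta V'$ and $X(V')$ are then
$O(\delta\ell)$, so $D_j(V')=O(\delta^2\ell^2)$. If $\ell>1/2$, then
$X(V')=O(\ve)$ by \eqref{e:tbounds}, so $D_j(V')=O(\ve\ell^2)$.

Let $V''$ consist of the remaining rows; there are none if $m=2$. The
corresponding rows of $\bar V$ annihilate $\one$ and $\bar\xi$, and hence every
$\xi_k$. Thus $X(V'')$ and $\Delta V''$ are $O(\delta\ell)$, and
$D_j(V'')=O(\delta^2\ell^2)$. The steps up to time $5$ contribute $O(\delta)$ to
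$E(V'')$. At later steps, $W_k$ is a Lipschitz function of $\tau_k$ that is
determined by $I$, and $\xi_k=\lambda_k\one/m$. Their contribution is therefore
a Riemann sum, equal to $v+v'+O(\ve)$, where $v'=O(\delta)$ is determined by $I$.
So we can choose $v=O(\delta)$, once time $5$ has passed, such that
$E(V'')=O(\ve)$.

Altogether, (R1)--(R3) hold with $C\delta^2$ in place of $\eta$, provided that
$\ve$ is small. Since $\eta=\delta^{3/2}/K$, Proposition~\ref{p:close} applies
for small $\delta$ and provides a bad orbit. This contradiction completes the
proof.
\end{proof}

\section{Consequences for splitting methods}\label{s:cons}

\subsection{Compositions of nonexpansive operators}

In this subsection, $L$ is as in Example~\ref{ex:chain} and $T=T_m\cdots T_1$.
For continuous rules that are defined on all tuples, Theorem~\ref{t:main} has a
converse.

\begin{corollary}
Let $\Phi\colon\HH^{m+1}\to\HH$ be continuous and commute with similarities.
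Suppose that $\Phi(y)\notin\{y_0,y_m\}$ whenever $y_0\neq y_m$. Then the
following are equivalent:
\begin{enumerate}
\item $\Phi$ is reliable.
\item $\Phi(y)\in[y_0,y_m]$ for every $y\in\HH^{m+1}$.
\item Whenever $\Fix T\neq\varnothing$, every orbit of \eqref{e:iter} converges
weakly to a point of $\Fix T$, and $x_k-Tx_k\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i)$\Rightarrow$(ii): Use Theorem~\ref{t:main} and the density of the simplices.

(ii)$\Rightarrow$(iii): We may assume that no $x_k$ is fixed by $T$. Then
$x_{k+1}=x_k+t_k(Tx_k-x_k)$ with $0<t_k<1$. By the standard
Krasnosel'ski\u{\i}--Mann estimates \cite[Section~5.2]{BC}, $(x_k)$ is Fej\'er
monotone with respect to $\Fix T$, the norms $\norm{x_k-Tx_k}$ are
nonincreasing, and $\sum_kt_k(1-t_k)\norm{x_k-Tx_k}^2<\infty$. Suppose that these
norms have a positive limit. Then the Gram matrices of the tuples $U(x_k)$ stay
in a compact set of positive semidefinite matrices $G$ with $\one\T G\one>0$.
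On this set, the relaxation parameter is a continuous function of $G$ with
values in $\left]0,1\right[$. So $\inf_kt_k(1-t_k)>0$, a contradiction. Thus
$x_k-Tx_k\to0$. Weak convergence follows from Fej\'er monotonicity and Browder's
demiclosedness principle.

(iii)$\Rightarrow$(i): This is immediate from the definition.
\end{proof}

\begin{example}\label{ex:safe}
Let $m=2$, and let $\Phi$ be reliable and nonstalling. By \eqref{e:headline},
$\Phi$ can agree with the circumcenter only on right triangles with hypotenuse
$[y_0,y_2]$, where the circumcenter is the Douglas--Rachford midpoint. For
instance, the rule that takes the circumcenter of acute triangles, and that
midpoint otherwise, has a bad orbit.

Now let $T_1$ and $T_2$ be the reflectors of two lines through $0$ that meet at
an angle $\vartheta\in\left]0,\pi/2\right[$. Let $x$ lie in their plane, with
$\mathcal S(x)$ not collinear. The circumcenter of $\mathcal S(x)$ is the
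solution $0$, whereas \eqref{e:headline} gives
$\norm{\Phi(\mathcal S(x))}\geq\norm x\cos\vartheta$. So $\Phi$ cannot improve on
the Douglas--Rachford step even for two lines.
\end{example}

\begin{remark}\label{r:common}
Suppose that $\bar x\in\bigcap_j\Fix T_j$, that is, $0\in A_j\bar x$ for all $j$.
With $G=U(x)^*U(x)$, monotonicity gives $\innp{u_j,x-\bar x}\geq g_j(G)$. Every
center that satisfies the conclusion of Lemma~\ref{l:nec}(i) therefore strictly
decreases the distance to $\bar x$. This includes all centers that lie in the
relative interior of the simplex, and also the switching rule of
Example~\ref{ex:safe}. Hence the periodic orbits of Proposition~\ref{p:close}
cannot occur for consistent convex feasibility problems, although their
operators are strongly monotone on $\XX$.
\end{remark}

\subsection{Uniqueness of Douglas--Rachford splitting}

Finally, we let the step sizes and the argument of the second resolvent vary as
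well. Here $m=2$, so the standing assumption reads $\dim\HH\geq5$.

\begin{corollary}\label{c:ryu}
Let $\alpha,\beta>0$. Let $\Theta\colon\HH^2\to\HH$ and $\Psi\colon\HH^3\to\HH$
commute with similarities, and suppose that the restriction of $\Psi$ to
noncollinear triples is continuous or nonstalling. Consider the method
\[
a_k=J_{\alpha A}x_k,\qquad b_k=J_{\beta B}\Theta(x_k,a_k),\qquad
x_{k+1}=\Psi(x_k,a_k,b_k).
\]
Suppose that, for every $x_0$ and all maximally monotone $A$ and $B$ such that
$A+B$ has a zero, $(a_k)$ converges weakly to a zero of $A+B$ and
$a_k-b_k\to0$. Then $\alpha=\beta$, $\Theta(x,a)=2a-x$, and
\[
\Psi(x,a,b)=x+\rho\,(b-a)\quad\text{with }\rho=\rho(x,a,b)\in\left]0,2\right[
\]
for every noncollinear triple $(x,a,b)$.
\end{corollary}
\begin{proof}
The argument for \eqref{e:xi} shows that $\Theta(x,a)=a+s(a-x)$ for a constant
$s$. Take $A=\Id$ and $B=\Id-2v$ with $v\neq0$. Then $a_k\rightharpoonup v$ and
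$b_k\rightharpoonup v$, while $(1+\beta)b_k=(1-s\alpha)a_k+2\beta v$. Hence
$s=\beta/\alpha$, and we are in the setting of Example~\ref{ex:steps}. There the
method is \eqref{e:iter} for the center
\[
\Phi(x,\,x-u_1,\,x-u_1-u_2)=\Psi\big(x,\;x-\alpha u_1,\;x-(\alpha+\beta)u_1-\beta u_2\big).
\]
This center is continuous or nonstalling, and it is reliable because
$a_k-b_k\to0$. By Theorem~\ref{t:main}, $\tr(LG)>0$ for all $G\in\PD$. Thus
$L+L\T$ is positive semidefinite. Its determinant is $-(\alpha-\beta)^2$, so
$\alpha=\beta$ and $L+L\T=2\alpha\one\one\T$. The theorem now gives
$\Psi(x,a,b)=x-t(u_1+u_2)$ with $0<t<2\alpha$, and $u_1+u_2=(a-b)/\alpha$.
\end{proof}

\begin{remark}
Three cases are not decided here: centers that are both discontinuous and
stalling, spaces of dimension at most $2^m$, and the problem class in which all
$A_j$ are subdifferentials. The operators from Lemma~\ref{l:interp} need not be
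cyclically monotone, so the last case requires a different construction. For
methods with fixed coefficients it is treated in \cite{NAG}.
\end{remark}

\end{document}
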